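# On a short proof of the functional limit theorem for ridge estimation under long memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the functional limit theorem of Beran and Telkmann for kernel estimators of density ridges. The errors form a multivariate linear long-memory process whose innovations have finite variance and a smooth density. The proof stops a martingale decomposition at a finite lag and treats the remaining past by one Taylor estimate. Convergence is uniform on every set where the relevant eigenvalue gaps are bounded away from zero and the original negligibility condition on the bias and the martingale term holds uniformly. Two Gaussian examples show that neither requirement can be omitted.

*MSC:* 62M10, 62G07, 60F17

*Keywords:* kernel density estimation, linear process, long-range dependence, reduction principle, ridge

## 1 Introduction

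Let $Y_1,\dots,Y_n\in\mathbb R^m$ be observations from the model

$$Y_t=\mu_t+X_t,\qquad X_t=\sum_{j=0}^\infty A_j\varepsilon_{t-j},\tag{1.1}$$

where $(\mu_t)$ and $(\varepsilon_t)$ are independent i.i.d. sequences and the matrices $A_j$ decay like $j^{d-1}$, $0<d<1/2$. Write $p$ for the density of $Y_t$. Its $k$-dimensional ridge is described by the vector $G_k(y)$ of components of $\nabla p(y)$ along the last $m-k$ eigenvectors of the Hessian. The main result of Beran and Telkmann [2, Thm. 4] is a functional limit theorem for $n^{1/2-d}(\hat G_k-G_k)$, where $\hat G_k$ is a kernel estimator. Our purpose is to simplify its proof.

Two points in the statement need to be made precise. First, the convergence cannot in general be uniform up to points where eigenvalues coincide, because the limit may be unbounded there. Second, hypothesis (K6) of [2] must hold uniformly, as in [2, Remark 7], and not just pointwise. Without these qualifications the statement is false (Section 5). With them, we prove it for all $m$, $k$, $d$ and general bandwidth matrices, assuming two moments instead of more than four. We also obtain a weighted expansion that holds up to the eigenvalue crossings, and we verify (K6) under explicit bandwidth conditions.

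For independent data, ridge estimation is studied in [3, 6, 11]. The argument in [2] starts from a uniform reduction principle for the multivariate empirical distribution function and passes to density derivatives by integration by parts. For both steps it relies on [1]. Reduction principles for linear processes are developed in [8, 14], and a recent multivariate version is given in [12]. The shortest related argument known to us is that of Liu and Wu [10, Lemma 4.1(ii)], which treats a univariate density on a compact interval and also needs only two moments. They linearize every projection in an infinite martingale decomposition by a coupling argument, and then sum the errors over separate ranges of indices using Karamata's theorem.

In the proof below, no projection is linearized and the decomposition is finite. The first $L$ lags contribute $O(n^{-1/2}L^d)$ by a Lipschitz bound. Once the linear term is removed, the rest is $O(L^{2d-1})$ *for each single observation*, so its dependence over time can be ignored. Both terms are $o(n^{d-1/2})$ if $\sqrt n\ll L\ll n$. Carrying out this estimate in a Sobolev space handles all points and all required derivatives at once.

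We have not found this shortcut in the literature, but its ingredients are known. Conditioning a kernel estimator on the past is taken from [16], the telescoping sum from [8], the Lipschitz bound for projections from [15], and the use of a Sobolev inequality from [14]. Truncation at a finite lag is familiar from short-memory limit theory [9].

Section 2 contains the assumptions and the expansion of the density estimator. Eigenvalues and eigenvectors are treated in Section 3, and the ridge in Section 4. The two examples follow in Section 5 and final remarks in Section 6. Proofs are collected in the appendix.

## 2 Basic definitions and notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for operator and Hilbert space norms, and $C$ for constants that may change between occurrences. The vector of all $r$th partial derivatives of $f$ is $f^{(r)}$, and $\partial_zf=\sum_iz_i\partial_if$. We assume:

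**(A1)** The $\varepsilon_t$ are i.i.d. and centered, with finite covariance matrix $\Sigma_\varepsilon$. The $\mu_t$ are i.i.d., centered, bounded, and independent of $(\varepsilon_t)$.

**(A2)** $A_0=I$, and $j^{1-d}A_j\to A_\infty$ for some $d\in(0,1/2)$.

**(A3)** $\varepsilon_t$ has an infinitely differentiable density $p_\varepsilon$ that is square integrable together with all its partial derivatives.

Put

$$a_n=n^{1/2-d},\qquad Z_n=a_n\bar Y_n,\qquad W_t=X_t-\varepsilon_t,\qquad \mathcal F_t=\sigma(\varepsilon_s,\mu_s:s\le t),$$

where a bar denotes the mean over $t=1,\dots,n$. The following lemma is the central step.

**Lemma 1.** *Assume* (A1) *and* (A2). *Let $f$ be a $C^2$ map from $\mathbb R^m$ into a separable Hilbert space, with bounded first and second derivatives. Then*

$$\mathbf E\Big\|\frac1n\sum_{t=1}^nf(W_t)-\mathbf Ef(W_0)-\mathbf E[Df(W_0)]\bar W_n\Big\|\le Ca_n^{-1/(1-d)}=o(a_n^{-1}).$$

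The limit of the sample mean is well known (see, e.g., [4]). We include its proof for completeness.

**Lemma 2.** *Under* (A1) *and* (A2), *$Z_n$ converges in distribution to $Z\sim N(0,V)$, where*

$$V=A_\infty\Sigma_\varepsilon A_\infty^{\mathrm T}\int_{\mathbb R}\psi(x)^2\,dx,\qquad \psi(x)=\frac{(1-x)_+^d-(-x)_+^d}{d}.$$

The kernel estimator is

$$\hat p(y)=\frac1n\sum_{t=1}^nK_H(y-Y_t),\qquad K_H(y)=(\det H)^{-1/2}K(H^{-1/2}y),$$

where:

**(K1)** $K$ is infinitely differentiable, has compact support, and integrates to one.

**(K2)** $H=H(n)$ is symmetric and positive definite, and $H\to0$.

Let $q$ be the density of $\mu_t+\varepsilon_t$. Given $\mathcal F_{t-1}$, the vector $Y_t$ has density $q(\cdot-W_t)$. Define

$$\tilde p_n=\frac1n\sum_{t=1}^nq(\cdot-W_t),\qquad M_n=\hat p-K_H*\tilde p_n,\qquad \beta_n=K_H*p-p.$$

Then $M_n(y)$ is an average of martingale differences, $\beta_n$ is the bias, and

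$$\hat p-p=M_n+\beta_n+K_H*(\tilde p_n-p).\tag{2.1}$$

For an integer $r\ge0$ and a set $S\subset\mathbb R^m$, consider the condition

**(K3)** $\displaystyle\sup_{y\in S}\big(|M_n^{(r)}(y)|+|\beta_n^{(r)}(y)|\big)=o_p(a_n^{-1})$.

This is hypothesis (K6) of [2], imposed on $S$. The two terms are called $A_n^{(r)}$ and $C_n^{(r)}$ there.

**Theorem 1.** *Under* (A1)–(A3) *and* (K1)–(K3),

$$\sup_{y\in S}\big|a_n[\hat p^{(r)}(y)-p^{(r)}(y)]+\partial_{Z_n}p^{(r)}(y)\big|\xrightarrow{\mathrm P}0.$$

The next result serves to check (K3). It is not used in the proofs of the theorems.

**Proposition 1.** *Assume* (A1)–(A3), (K1), *and* (K2). *Let $b$ be the smallest eigenvalue of $H^{1/2}$. Suppose that the moments of $K$ of orders $1,\dots,\nu-1$ vanish and that*

$$a_n\|H\|^{\nu/2}\to0,\qquad n^{2d}b^{m+2r}\to\infty.\tag{2.2}$$

*Then* (K3) *holds for every finite $S$, and*

$$\sup_{\mathbb R^m}|\beta_n^{(r)}|=o(a_n^{-1}),\qquad \sup_{\mathbb R^m}|M_n^{(r)}|=O_p\bigg(\sqrt{\frac{\log n}{nb^{m+2r}}}\bigg).\tag{2.3}$$

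*In particular,* (K3) *holds with $S=\mathbb R^m$ if, in addition, $n^{2d}b^{m+2r}/\log n\to\infty$.*

*Remark 1.* The second condition in (2.2) is the large-bandwidth condition (2.5) of [2]. For $m=1$ and $r=0$, the logarithm appears in [10, Thm. 2.3 and Lemma 4.4]. It makes no difference for $H=n^{-2\theta}I$, since both versions then require

$$\frac{1/2-d}{\nu}<\theta<\frac{2d}{m+2r}.$$

This range is nonempty exactly under condition (2.8) of [2].

## 3 Asymptotic results for eigenvalues and eigenvectors

Fix $1\le k<m$. Let $\lambda_1(y)\ge\dots\ge\lambda_m(y)$ be the eigenvalues of $\nabla^2p(y)$, with orthonormal eigenvectors $v_l(y)$. Hats denote the same quantities for $\nabla^2\hat p(y)$, with signs chosen so that $\langle v_l,\hat v_l\rangle\ge0$. Set

$$\gamma(y)=\min\{1,\lambda_k(y)-\lambda_{k+1}(y),\dots,\lambda_{m-1}(y)-\lambda_m(y)\},\qquad \Lambda_k=\{y:\gamma(y)>0\}.$$

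The set $\Lambda_k$ is open and lies in the support of $p$, so it equals the set $\Lambda_k^0$ of [2].

We use first-order perturbation theory (see [13]) in a form that does not require the perturbation to be small.

**Lemma 3.** *Let $B$ and $B+\Delta$ be symmetric matrices with decreasingly ordered eigenvalues $\lambda_i$, $\hat\lambda_i$ and orthonormal eigenvectors $v_i$, $\hat v_i$. Suppose that $\min_{i\ne l}|\lambda_l-\lambda_i|\ge\gamma>0$ and $\langle v_l,\hat v_l\rangle\ge0$. Put*

$$Q_l=\sum_{i\ne l}\frac{v_iv_i^{\mathrm T}}{\lambda_l-\lambda_i}.$$

*Then $|\hat v_l-v_l|\le3\|\Delta\|/\gamma$, and*

$$|\hat\lambda_l-\lambda_l-v_l^{\mathrm T}\Delta v_l|\le\frac{6\|\Delta\|^2}{\gamma},\qquad |\hat v_l-v_l-Q_l\Delta v_l|\le\frac{10\|\Delta\|^2}{\gamma^2}.$$

For $y\in\Lambda_k$ and $l>k$, take $B=\nabla^2p(y)$ and write

$$\partial_z\lambda_l=v_l^{\mathrm T}(\partial_z\nabla^2p)v_l,\qquad \partial_zv_l=Q_l(\partial_z\nabla^2p)v_l.\tag{3.1}$$

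By Lemma 3, these are the ordinary directional derivatives wherever the sign of $v_l$ is chosen continuously. We take (3.1) as a definition, so that no global choice of signs is needed.

Below, $\Rightarrow$ denotes weak convergence in the space of bounded functions on $S$ with the supremum norm. Outer probability is used where necessary.

**Theorem 2.** *Let $S\subset\Lambda_k$, and assume* (A1)–(A3) *and* (K1)–(K3) *with $r=2$. Then, for $l>k$,*

$$\sup_S\gamma\,\big|a_n(\hat\lambda_l-\lambda_l)+\partial_{Z_n}\lambda_l\big|\xrightarrow{\mathrm P}0,\qquad \sup_S\gamma^2\big|a_n(\hat v_l-v_l)+\partial_{Z_n}v_l\big|\xrightarrow{\mathrm P}0.$$

*If $\inf_S\gamma>0$, then, jointly for all $l>k$,*

$$a_n(\hat\lambda_l-\lambda_l)\Rightarrow-\partial_Z\lambda_l,\qquad a_n(\hat v_l-v_l)\Rightarrow-\partial_Zv_l.$$

## 4 Ridge estimation

Let $g_l=\langle\nabla p,v_l\rangle$ and $G_k=(g_{k+1},\dots,g_m)^{\mathrm T}$. The ridge is the set $\{G_k=0,\ \lambda_{k+1}<0\}$. The estimator $\hat G_k$ has components $\hat g_l=\langle\nabla\hat p,\hat v_l\rangle$, where the gradient is computed with a bandwidth matrix $H_1$ and the Hessian with a bandwidth matrix $H_2$. In accordance with (3.1), $\partial_zG_k$ has components

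$$\partial_zg_l=\langle\partial_z\nabla p,v_l\rangle+\langle\nabla p,\partial_zv_l\rangle.\tag{4.1}$$

**Theorem 3.** *Assume* (A1)–(A3) *and* (K1), *and let $S\subset\Lambda_k$. For $r=1,2$, suppose that $H_r$ satisfies* (K2) *and* (K3) *for derivatives of order $r$ on $S$. Then*

$$\sup_{y\in S}\gamma(y)^2\big|n^{1/2-d}[\hat G_k(y)-G_k(y)]+\partial_{Z_n}G_k(y)\big|\xrightarrow{\mathrm P}0.\tag{4.2}$$

*If $\inf_S\gamma>0$, in particular if $S$ is compact, then*

$$n^{1/2-d}(\hat G_k-G_k)\Rightarrow\zeta:=-\partial_ZG_k,\tag{4.3}$$

*jointly with the limits in Theorem 2. If, moreover, $v_{k+1},\dots,v_m$ are continuous on $S$, then $\zeta$ is continuous, and so is $\hat G_k$ with probability tending to one. In this sense,* (4.3) *holds in $C_b(S,\mathbb R^{m-k})$.*

*Remark 2.* The limits in Theorems 2 and 3 are those of [2, Thms. 3 and 4]. They are expressed there through a standard normal vector $\xi$ and certain integrals $\mathbf b_j^{(r)}$. We check in the appendix that

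$$(-1)^{m+1}\sum_{j=1}^m\mathbf b_j^{(r)}\xi_j=-\partial_Zp^{(r)},\qquad Z=V^{1/2}\xi.\tag{4.4}$$

Substitution in (3.1) and (4.1) gives the formulas of [2]. The present form shows that, to first order, the estimation error is a translation by $\bar Y_n$.

## 5 Examples

Take $m=2$, $k=1$, $d=0.4$, $\mu_t=0$, and $A_j=(1+j)^{d-1}I$. Choose Gaussian innovations such that $p(y)$ is proportional to $\exp(-y_1^2-y_2^2/2)$. Let $K$ be a nonnegative symmetric kernel satisfying (K1).

The assumptions of [2] on the process and the kernel then hold. Here we read the square integrability in its condition (A6) as referring to $p$ and its derivatives, since the first partial derivatives of a smooth bivariate distribution function are never square integrable.

At $y=(x,0)$ with $x>1/2$, we have

$$\nabla p=(-2xp,0)^{\mathrm T},\qquad \nabla^2p=p\operatorname{diag}(4x^2-2,-1),\qquad v_2=e_2=(0,1)^{\mathrm T}.$$

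These points lie on the ridge and in $\Lambda_1$. For every symmetric matrix $\Delta$,

$$\langle\nabla p,Q_2\Delta v_2\rangle=\frac{2x}{4x^2-1}\Delta_{12}.\tag{5.1}$$

*Example 1 (the gap condition cannot be omitted).* Since $\partial_1\partial_2p=2y_1y_2p$, formulas (4.1) and (5.1) give

$$\zeta(x,0)=-\frac{p(x,0)}{4x^2-1}\langle Z,e_2\rangle.$$

This is almost surely unbounded as $x\downarrow1/2$. Hence (4.3) fails for $S=\Lambda_1$, whatever the bandwidths.

*Example 2 (pointwise negligibility is not enough).* Let $S=[1,2]\times\{0\}$. There are bandwidths $H_1=H_2$ that satisfy (2.2) for $r=1,2$, and hence (K3) at every point, but for which

$$\sup_Sa_n|\hat G_1-G_1|\xrightarrow{\mathrm P}\infty.\tag{5.2}$$

They are constructed in the appendix.

## 6 Final remarks

The proof of Theorem 3 consists of Lemmas 1–3 and the decomposition (2.1). It does not use the reduction principle for the empirical distribution function or the small-bandwidth limit theorem of [2], and we have not reproved those results. Nor have we considered the calibration of the confidence regions proposed there.

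The simplicity of Lemma 1 costs some precision in the remainder. Under stronger moment assumptions, the methods of [8, 14] give sharper bounds and higher-order expansions in the univariate case. For the first-order limit, any bound of order $o(n^{d-1/2})$ is enough.

## Appendix: Proofs

*Proof of Lemma 1.* Since $\mathbf EW_0=0$, we may subtract an affine map from $f$ and assume that

$$\mathbf Ef(W_0)=0,\qquad \mathbf EDf(W_0)=0.\tag{A.1}$$

Write $\mathbf E_s=\mathbf E[\,\cdot\mid\mathcal F_s]$. For an integer $L\ge1$,

$$f(W_t)=\sum_{j=1}^{L-1}U_{t,j}+\mathbf E_{t-L}f(W_t),\qquad U_{t,j}=(\mathbf E_{t-j}-\mathbf E_{t-j-1})f(W_t).$$

Let $W_t'$ be $W_t$ with $\varepsilon_{t-j}$ replaced by an independent copy. Then $U_{t,j}=\mathbf E_{t-j}[f(W_t)-f(W_t')]$. Since $f$ is Lipschitz, $\mathbf E\|U_{t,j}\|^2\le C\|A_j\|^2$. For fixed $j$, the $U_{t,j}$ are martingale differences in $t$ and are therefore orthogonal. Thus

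$$\mathbf E\Big\|\frac1n\sum_{t=1}^n\sum_{j=1}^{L-1}U_{t,j}\Big\|\le\frac C{\sqrt n}\sum_{j=1}^{L-1}\|A_j\|\le Cn^{-1/2}L^d.\tag{A.2}$$

Next put $T=\sum_{j\ge L}A_j\varepsilon_{t-j}$ and $h(x)=\mathbf Ef(W_t-T+x)$. Since $W_t-T$ is independent of $\mathcal F_{t-L}$, we have $\mathbf E_{t-L}f(W_t)=h(T)$, and (A.1) becomes $\mathbf Eh(T)=0$ and $\mathbf EDh(T)=0$. As $Dh$ has the same Lipschitz bound as $Df$,

$$\|Dh(x)\|=\|Dh(x)-\mathbf EDh(T)\|\le C(|x|+\mathbf E|T|).$$

Hence $\|h(x)-h(0)\|\le C(|x|^2+|x|\,\mathbf E|T|)$. Because $h(T)$ is centered,

$$\mathbf E\|h(T)\|\le2\,\mathbf E\|h(T)-h(0)\|\le C\,\mathbf E|T|^2\le CL^{2d-1}.\tag{A.3}$$

By the triangle inequality, the same bound holds for the average over $t$. For $L=\lceil n^{1/(2-2d)}\rceil$, the bounds (A.2) and (A.3) are both of order $a_n^{-1/(1-d)}$. $\square$

*Proof of Lemma 2.* Put $A_j=0$ for $j<0$ and $B_{n,s}=n^{-d}\sum_{t=1}^nA_{t-s}$, so that

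$$a_n\bar X_n=n^{-1/2}\sum_{s\in\mathbb Z}B_{n,s}\varepsilon_s.$$

By (A2), $B_{n,\lceil nx\rceil}\to\psi(x)A_\infty$ and $\|B_{n,\lceil nx\rceil}\|\le C(1+|x|)^{d-1}$. This bound is square integrable, so the covariance matrix tends to $V$ by dominated convergence. The weights $n^{-1/2}B_{n,s}$ tend to zero uniformly in $s$, and the sum of their squared norms is bounded. Hence Lindeberg's condition holds. Finally, $a_n\bar\mu_n=O_p(n^{-d})$. $\square$

*Proof of Theorem 1.* Fix an integer $s>r+m/2$, and let $\mathcal H$ be the Sobolev space of functions on $\mathbb R^m$ whose derivatives up to order $s$ are square integrable. By Fourier inversion and the Cauchy–Schwarz inequality,

$$\sup_{\mathbb R^m}|u^{(r)}|\le C\|u\|_{\mathcal H}\qquad(u\in\mathcal H).\tag{A.4}$$

The densities $q$ and $p$ are mixtures of translates of $p_\varepsilon$. They therefore belong to the Sobolev spaces of all orders, and each of their derivatives is bounded.

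Translations are isometries of $\mathcal H$. Hence $f(x)=q(\cdot-x)$ is a $C^2$ map into $\mathcal H$ with bounded derivatives. Moreover, $\mathbf Ef(W_0)=p$ and $\mathbf E[Df(W_0)]z=-\partial_zp$. Since $Z_n-a_n\bar W_n=a_n(\bar\mu_n+\bar\varepsilon_n)=O_p(n^{-d})$, Lemma 1 gives

$$\rho_n:=a_n(\tilde p_n-p)+\partial_{Z_n}p\xrightarrow{\mathrm P}0\quad\text{in }\mathcal H.\tag{A.5}$$

By (2.1),

$$a_n(\hat p-p)+\partial_{Z_n}p=a_n(M_n+\beta_n)+K_H*\rho_n-\partial_{Z_n}\beta_n.\tag{A.6}$$

Differentiate $r$ times. The first term on the right is $o_p(1)$ uniformly on $S$ by (K3). The second is at most $C\|K\|_{L^1}\|\rho_n\|_{\mathcal H}$ by (A.4). The third is at most $C|Z_n|\,\|H\|^{1/2}$, because $p^{(r+1)}$ is Lipschitz, and $Z_n=O_p(1)$ by Lemma 2. $\square$

*Proof of Lemma 3.* Drop the index $l$, and put $w=\hat v-v$, $c=\langle v,\hat v\rangle\in[0,1]$, and $\Gamma=\Delta-(\hat\lambda-\lambda)I$. Weyl's inequality $|\hat\lambda-\lambda|\le\|\Delta\|$ gives $\|\Gamma\|\le2\|\Delta\|$. The eigenvalue equation for $\hat v$ reads

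$$(\lambda I-B)\hat v=\Gamma\hat v.\tag{A.7}$$

Multiplying by $Q$, we get $\hat v-cv=Q\Gamma\hat v$. Since $\|Q\|\le1/\gamma$,

$$|w|^2=2(1-c)\le2(1-c^2)=2|Q\Gamma\hat v|^2\le8\|\Delta\|^2/\gamma^2.$$

This gives the first bound. The other two follow from it and the identities

$$\hat\lambda-\lambda-v^{\mathrm T}\Delta v=v^{\mathrm T}\Gamma w,\qquad w-Q\Delta v=Q\Gamma w-\tfrac12|w|^2v.$$

The first identity is (A.7) multiplied by $v^{\mathrm T}$. The second follows from $w=Q\Gamma\hat v-(1-c)v$ and $Qv=0$. $\square$

*Proof of Theorems 2 and 3.* Put $\Delta=\nabla^2\hat p-\nabla^2p$. By Theorem 1, uniformly on $S$,

$$a_n\Delta=-\partial_{Z_n}\nabla^2p+o_p(1),\qquad \|\Delta\|=O_p(a_n^{-1}).$$

Inserting this in Lemma 3 and using $\gamma\|Q_l\|\le1$ gives the two expansions in Theorem 2.

For Theorem 3, put $\delta=\nabla\hat p-\nabla p$, so that $a_n\delta=-\partial_{Z_n}\nabla p+o_p(1)$ uniformly on $S$. We have

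$$\hat g_l-g_l=\langle\delta,v_l\rangle+\langle\nabla p+\delta,\hat v_l-v_l\rangle.$$

Lemma 3 and $\gamma\le1$ therefore yield

$$\gamma^2\big|\hat g_l-g_l-\langle\delta,v_l\rangle-\langle\nabla p,Q_l\Delta v_l\rangle\big|\le10|\nabla p|\,\|\Delta\|^2+3|\delta|\,\|\Delta\|.\tag{A.8}$$

The right side is $O_p(a_n^{-2})$ uniformly on $S$. Multiplying by $a_n$ proves (4.2).

Now let $\gamma_0=\inf_S\gamma>0$. The weights can be dropped, and $z\mapsto(\partial_z\lambda_l,\partial_zv_l,\partial_zg_l)_{l>k}$ is a continuous linear map from $\mathbb R^m$ into the bounded functions on $S$. The joint weak convergence follows from Lemma 2 and Slutsky's lemma.

Finally, $\sup_S\|\Delta\|<\gamma_0/3$ with probability tending to one. On this event, $\hat\lambda_l$ is simple on $S$ for $l>k$, so its eigenprojection $\hat P_l$ is continuous there. Also $|\hat v_l-v_l|<1$, so that $\hat v_l=\hat P_lv_l/|\hat P_lv_l|$. Thus $\hat v_l$ and $\hat g_l$ are continuous if $v_l$ is. The same holds for $Q_l=(\lambda_lI-\nabla^2p+v_lv_l^{\mathrm T})^{-1}-v_lv_l^{\mathrm T}$, and hence for $\zeta$. $\square$

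This completes the proof of the main theorem. It remains to verify the bandwidth conditions, Example 2, and the agreement with the notation of [2].

*Proof of Proposition 1.* Taylor's formula and the moment conditions give $\sup|\beta_n^{(r)}|\le C\|H\|^{\nu/2}$.

Fix a multi-index $\alpha$ of order $r$, and put $\phi=\partial^\alpha K_H$ and $M=\partial^\alpha M_n$. Then

$$\|\phi\|_{L^1}\le Cb^{-r},\qquad \sup|\phi|\le Cb^{-m-r},\qquad \sup|\nabla\phi|\le Cb^{-m-r-1}.$$

The sum $nM(y)$ has martingale differences $\phi(y-Y_t)-\mathbf E_{t-1}\phi(y-Y_t)$, which are bounded by $u=Cb^{-m-r}$. Since $q$ is bounded, their conditional variances add up to at most $v=Cnb^{-m-2r}$. In particular, $a_n^2\mathbf EM(y)^2\le C/(n^{2d}b^{m+2r})\to0$, which settles the case of finite $S$.

Freedman's inequality [5] states that a martingale with these two bounds exceeds $x>0$ in absolute value with probability at most $2\exp\{-x^2/(2v+2ux)\}$. Let $\eta=(\log n/(nb^{m+2r}))^{1/2}$. By (2.2), $un\eta/v=O((\log n/(nb^m))^{1/2})\to0$. So there is $c>0$ such that, for each fixed $\kappa\ge1$ and all large $n$,

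$$\sup_y\mathbf P(|M(y)|>\kappa\eta)\le2n^{-c\kappa^2}.$$

For large $n$, the support of $\phi$ lies in the unit ball. For $R\ge2$, Markov's inequality then gives

$$\int_{|y|>R}\mathbf P(|M(y)|>\kappa\eta)\,dy\le2\eta^{-1}\|\phi\|_{L^1}\mathbf P(|Y_0|>R-1)\le Cn^{1/2}R^{-2}.$$

The function $M$ is Lipschitz with constant $Cb^{-m-r-1}$, and eventually $b\ge n^{-1}$ and $\eta\ge n^{-1/2}$. Hence there is $a>0$, independent of $\kappa$, such that $\sup|M|>2\kappa\eta$ forces $|M|>\kappa\eta$ on a ball of volume $n^{-a}$. By Fubini's theorem,

$$\mathbf P(\sup|M|>2\kappa\eta)\le n^a\int\mathbf P(|M(y)|>\kappa\eta)\,dy\le Cn^a\big(R^mn^{-c\kappa^2}+n^{1/2}R^{-2}\big).$$

This tends to zero for $R=n^{a+1}$ and sufficiently large $\kappa$. $\square$

*Proof of* (5.2). Let $H_1=H_2=b^2I$ with $b^6=\tau n^{-2d}$, at first for fixed $\tau\ge1$. Put

$$N_n=a_n\partial_1\partial_2M_n,\qquad \phi=\partial_1\partial_2K_H,\qquad \sigma^2=\int(\partial_1\partial_2K)^2>0.$$

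The martingale differences of $N_n(y)$ are bounded by $Cn^{-1/2+d/3}\to0$. Uniformly in $t$ and $y$,

$$\mathbf E_{t-1}\phi(y-Y_t)=O(1),\qquad \mathbf E_{t-1}\phi(y-Y_t)^2=b^{-6}\{\sigma^2q(y-W_t)+O(b)\}.$$

By (A.5), the sum of the conditional variances tends in probability to $\sigma^2p(y)/\tau$. For two distinct points, the translates of $\phi$ eventually have disjoint supports, so the sum of the conditional covariances is $O(n^{-2d})$.

A martingale array with uniformly vanishing increments, whose conditional covariance matrix converges in probability to a constant, is asymptotically normal with that covariance [7, Cor. 3.1]. Thus the values of $N_n$ at finitely many points of $S$ converge to independent normal variables with variances at least $\sigma^2\min_Sp/\tau$. Since the number of points is arbitrary, $\sup_S|N_n|\to\infty$ in probability.

Choose increasing integers $n_i\ge e^i$ such that $\mathbf P(\sup_S|N_n|\le i)\le1/i$ for $\tau=i$ and all $n\ge n_i$. Now use $\tau_n=i$ for $n_i\le n<n_{i+1}$. Then $\tau_n\to\infty$, $\tau_n\le\log n$, and still $\sup_S|N_n|\to\infty$ in probability.

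Since $d=0.4$, (2.2) holds with $\nu=2$ for $r=1,2$, and the logarithmic condition holds for $r=1$. By (2.3) and (A.6), uniformly on $S$,

$$a_n\delta=O_p(1),\qquad a_n\Delta_{12}=N_n+O_p(1),\qquad a_n\|\Delta\|=O_p(\sqrt{\log n}).$$

Now (A.8) and (5.1) give, uniformly for $1\le x\le2$,

$$a_n(\hat g_2-g_2)(x,0)=\frac{2x}{4x^2-1}N_n(x,0)+O_p(1).$$

This proves (5.2). $\square$

*Proof of* (4.4). Let $F$ be the distribution function of $\mu_t+W_t$, and let $u_j$ be the $j$th column of $V^{1/2}$. The definition in [2] is

$$\mathbf b_j^{(r)}(y)=\int\partial_{u_j}F(z)\,\frac{\partial^m}{\partial z_1\cdots\partial z_m}\big[p_\varepsilon^{(r)}(y-z)\big]\,dz=(-1)^m\big(\partial_{u_j}F*\partial_1\cdots\partial_mp_\varepsilon^{(r)}\big)(y).$$

Since $F*p_\varepsilon$ is the distribution function of $Y_t$, taking the derivatives outside the convolution gives $\mathbf b_j^{(r)}=(-1)^m\partial_{u_j}p^{(r)}$. This is (4.4).

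To justify the interchange, it suffices that all derivatives of $p_\varepsilon$ are integrable and that $\nabla F$ is bounded. Each derivative of $p_\varepsilon$ is bounded, so Gagliardo–Nirenberg interpolation on a unit lattice cube $J$ gives

$$\sup_J|\partial^\alpha p_\varepsilon|\le C_{\alpha,\theta}\,\mathbf P(\varepsilon_0\in J)^\theta\qquad(0<\theta<1).$$

For $\theta>m/(m+2)$, the right side is summable over $J$ by Hölder's inequality and $\mathbf E|\varepsilon_0|^2<\infty$. This proves integrability. In [2], $A_\infty$ is invertible, and hence so is $A_j$ for large $j$. The independent summand $A_j\varepsilon_{t-j}$ of $W_t$ then has a density with integrable gradient, which bounds $\nabla F$. $\square$
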